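# NECESSARY AND SUFFICIENT CONDITIONS FOR THE STRONG EXACTNESS OF PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable penalty function of Di Pillo and Grippo is known to be globally strongly exact on a compact relaxation of the feasible set under three hypotheses: two constraint qualifications on the whole relaxation, and a finiteness condition on the local solutions. In this paper the finiteness condition is removed, and the requirements at infeasible points are replaced by a necessary and sufficient one. Suppose that the data are of class $C^3$, that the relaxation has a regular boundary, and that linear independence holds on the feasible set, the multiplier function being regularized elsewhere if needed. Then strong exactness holds, stably under small changes of the constraints at infeasible points, if and only if every infeasible stationary point of the penalty term has positive index. Index greater than $k$ characterizes the stable preservation, through dimension $k$, of the topology of all level sets. A truncated function, which needs only $C^2$ data and no boundary regularity, is strongly exact on all of $\mathbb R^n$ if and only if the constraint violation has no infeasible local minimizer.

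**Key words.** exact penalty functions, nonlinear programming, constraint qualifications, Morse theory

**AMS subject classifications.** 90C30, 90C26, 58E05

## 1. Introduction

Unconstrained algorithms find local minimizers. An exact penalty function for a nonconvex problem should therefore reproduce the local solutions, as well as the global ones, and should have no other local minimizer. Di Pillo and Grippo [5] called this property *strong exactness*.

Their final result [5, Thm. 7(b)] concerns a continuously differentiable function $Z$, which descends from those of Fletcher [7] and Glad and Polak [9] and is defined inside a compact relaxation $\mathcal D$ of the feasible set. It states that $Z$ is globally strongly exact if:

(i) the linear independence constraint qualification holds on $\mathcal D$;

(ii) the extended Mangasarian–Fromovitz constraint qualification holds on $\mathcal D$;

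(iii) the local solutions form finitely many isolated compact sets, on each of which the objective is constant.

Hypothesis (ii) can fail for a spherical shell, and (iii) fails for a bilinear function on a box.

Lucidi [15] confined (i) to the feasible set by regularizing the multiplier function; see also [1]. In this approach, spurious minimizers are excluded by a first order condition at infeasible points, or by restriction to the level set of a feasible point. Dolgopolik [6] gave necessary and sufficient conditions for the correspondence of *global* minimizers. Correspondences between second order stationary points have been established in regions where the constraints are regular [10], [18]. For nondifferentiable penalty functions, local exactness at nonisolated solutions follows from an error bound [3], [4]. We know of no necessary and sufficient condition for the strong exactness of $Z$.

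Here we first give a general sufficient condition, which compares the slope of a penalty function with its derivative with respect to the penalty parameter. It makes (iii) unnecessary. It also shows that level sets of the penalty function are homotopy equivalent to those of the constrained problem.

We then determine what is needed in place of (ii). The answer depends on one integer $\iota$, the least index of an infeasible stationary point of the penalty term. For $C^3$ data and a regular boundary, $Z$ is stably strongly exact if and only if $\iota>0$. It stably preserves the topology of the level sets through dimension $k$ if and only if $\iota>k$. Hypothesis (ii) implies $\iota=\infty$. Finally, a truncation of $Z$ is strongly exact precisely when the penalty term has no infeasible local minimizer. All results on differentiable functions retain linear independence on the feasible set.

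Several tools are borrowed. The topological study of level sets in nonlinear programming is developed in [13], and the characterization of a constraint qualification by a stability property goes back at least to [11]. The condition $\iota>0$ is a strict saddle property in the sense of [8]. Our flow uses Kuo's uniqueness argument [14]; end-point maps of gradient flows are used for Polyak–Łojasiewicz functions in [2]. The passage from indices to connectivity is classical [16].

Section 2 contains notation and a lemma from Morse theory, and § 3 the definitions of exactness. General conditions are proved in § 4. They are applied to nondifferentiable functions in § 5 and to differentiable functions in § 6, where the main results, Theorems 4 and 5, appear.

## 2. Problem statement, notation and preliminary results

We study the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\quad h(x)=0,$$

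with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ of class $C^1$, and with nonempty feasible set $\mathcal F$. The sets of global solutions, local solutions and Kuhn–Tucker points are $\mathcal G$, $\mathcal L$ and $\mathcal T$.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $c=(g,h)$, denote its Jacobian by $A$, and put

$$c^+:=(g^+,h),\qquad v:=\|c^+\|,\qquad I_0(x):=\{i:g_i(x)=0\},\qquad I_+(x):=\{i:g_i(x)\ge0\}.$$

The directional derivative of $\varphi$ is $D\varphi(x,d)$. The point $x$ is *critical* if $D\varphi(x,d)\ge0$ for all $d$.

The LICQ holds at $x$ if the gradients $\nabla g_i(x)$, $i\in I_0(x)$, and all the $\nabla h_j(x)$ are linearly independent. The EMFCQ holds at $x$ if the $\nabla h_j(x)$ are linearly independent and some $z$ orthogonal to them satisfies $\nabla g_i(x)'z<0$ for $i\in I_+(x)$. In that case no nontrivial combination of these gradients, with nonnegative coefficients on the $\nabla g_i$, vanishes.

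Given positive numbers $\alpha_0,\dots,\alpha_m$, let $a_0:=\alpha_0-\|h\|^2$, $a_i:=\alpha_i-g_i$, and

$$\mathcal D:=\{x:a_i(x)\ge0,\ 0\le i\le m\},\qquad \Omega:=\{x:a_i(x)>0,\ 0\le i\le m\}.$$

The first of the following assumptions is in force throughout. The second is used only where stated.

*Assumption* (H1). The set $\mathcal D$ is compact.

*Assumption* (H2). At each $x\in\mathcal D\setminus\Omega$, no nontrivial nonnegative combination of the gradients $\nabla a_i(x)$ with $a_i(x)=0$ vanishes.

Under (H2), $\Omega$ is the interior of $\mathcal D$. The EMFCQ on $\mathcal D$ implies (H2). For $C^\infty$ constraints, Sard's theorem gives (H2) for almost every choice of the $\alpha_i$.

A pair of spaces $Y\subseteq X$ is *$k$-connected* if, for $0\le i\le k$, every continuous map of the $i$-dimensional disc into $X$ that sends the boundary into $Y$ can be deformed into $Y$ with the boundary fixed. We use three standard facts [17, Chap. 7].

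- If the inclusion is a homotopy equivalence, the pair is $k$-connected for every $k$.
- If $(X,Y)$ and $(Y,Y_1)$ are $k$-connected, so is $(X,Y_1)$.
- The singular homology groups $H_i(X,Y)$ of a $k$-connected pair vanish for $i\le k$.

We say that $\varphi$ *has $j$ concave directions* at $x$ if there are a ball around $x$, a $j$-dimensional subspace $E$ and $\kappa>0$ such that $\rho\mapsto\varphi(y+\rho d)+\kappa\rho^2$ is concave along every segment in the ball with unit direction $d\in E$.

**LEMMA 1.** *Let $\varphi\in C^1(\Omega)$ have compact level sets $\{\varphi\le t\}$, and let $\tau_0<\tau<t$. If $\varphi$ has $k+1$ concave directions at every stationary point where $\varphi>\tau_0$, then $(\{\varphi<t\},\{\varphi<\tau\})$ is $k$-connected.*

*Proof.* Let $u$ map a disc of dimension at most $k$ into this pair. Choose $\zeta>0$ so small that $\zeta<t-\tau$, $\tau-3\zeta>\tau_0$, $\varphi\circ u\le t-3\zeta$, and $\varphi\circ u\le\tau-3\zeta$ on the boundary.

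Cover the stationary points in the compact set $\mathcal C:=\{\tau-3\zeta\le\varphi\le t\}$ by finitely many open balls whose doubles are balls of concavity. Mollify $\varphi$ and add a small generic linear function. This gives a Morse function $\psi$, as close to $\varphi$ as we wish in $C^1$ on $\{\varphi\le t\}$.

For a close enough approximation, $|\psi-\varphi|<\zeta$ and the stationary points of $\psi$ in $\mathcal C$ lie in the chosen balls. Both operations preserve the concave directions there. Hence these points have Morse index at least $k+1$.

Take regular values $t_1\in(t-2\zeta,t-\zeta)$ and $\tau_1\in(\tau-2\zeta,\tau-\zeta)$ of $\psi$. Within $\{\varphi<t\}$, the sets $X:=\{\psi\le t_1\}$ and $Y:=\{\psi\le\tau_1\}$ are compact. Moreover $Y\subseteq\{\varphi<\tau\}$, and $u$ maps into $(X,Y)$. Up to deformation, $X$ is obtained from $Y$ by attaching, for each intermediate stationary point, a cell whose dimension is its index [16, § 3]. Thus $(X,Y)$ is $k$-connected, and $u$ can be deformed into $Y$. □

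## 3. Definitions of exactness

Let $\Phi(\cdot;\varepsilon)$, $\varepsilon>0$, be continuous on an open set $\mathcal E\supseteq\mathcal F$. The first definition is that of [5] for a domain containing the feasible set.

**DEFINITION 1.** The function $\Phi$ is *strongly exact* on $\mathcal E$ if there is $\varepsilon^*>0$ such that, for $\varepsilon\in(0,\varepsilon^*]$, its sets of global and local minimizers are $\mathcal G$ and $\mathcal L$. It is *globally strongly exact* if, in addition, its level sets $\{\Phi\le t\}$ are compact.

On $\Omega$, the last requirement means that $\Phi\to\infty$ at the boundary, which implies the condition in [5, Def. 4].

Definition 1 does not describe how the minimizers are joined to one another. For this purpose, put

$$\mathcal F^t:=\{x\in\mathcal F:f(x)<t\},\qquad \mathcal E^t(\varepsilon):=\{x\in\mathcal E:\Phi(x;\varepsilon)<t\}.$$

**DEFINITION 2.** The function $\Phi$ is *exact of order $k$* if it is globally strongly exact and there is $\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*]$ and all $t\in\mathbb R$, we have $\mathcal F^t\subseteq\mathcal E^t(\varepsilon)$ and the pair $(\mathcal E^t(\varepsilon),\mathcal F^t)$ is $k$-connected.

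Order one implies that two points of $\mathcal F^t$ are joined by a path in $\mathcal E^t(\varepsilon)$ only if they are joined in $\mathcal F^t$. Thus the mountain pass levels between local solutions are preserved. Order $k$ gives the same homology groups in dimensions below $k$, at every level.

**DEFINITION 3.** A property of a penalty function constructed from $(f,c)$ holds *stably* if, for every compact $\mathcal C\subset\Omega\setminus\mathcal F$, there is $\zeta>0$ such that it holds for the data $(f,c+\pi)$ whenever $\pi$ is of class $C^\infty$, is supported in $\mathcal C$, and satisfies $\|\pi\|_{C^2}<\zeta$. The threshold $\varepsilon^*$ may depend on $\pi$.

For small $\zeta$ these perturbations leave $\mathcal F$, $\mathcal D$ and $\Omega$ unchanged. They alter only the description of the problem.

## 4. General conditions for exactness

Let $U\supseteq\mathcal F$ be open. We consider locally Lipschitz functions $\Phi$ on $U\times(0,\varepsilon_0)$ for which $\partial\Phi/\partial\varepsilon$ exists and is continuous. We also require that the directional derivative $D\Phi(x,d;\varepsilon)$ in $x$ exist, be convex in $d$, and be upper semicontinuous in $(x,\varepsilon)$.

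Fix $\tau>\max_{\mathcal F}f$ and put

$$\Lambda(\varepsilon):=\{x\in U:\Phi(x;\varepsilon)\le\tau\},\qquad \mathcal K:=\{x\in\mathcal F:\Phi(x;\varepsilon)=f(x)\text{ for all }\varepsilon\}.$$

**THEOREM 1.** *Suppose that the following conditions hold.*

(d₁) *$\partial\Phi/\partial\varepsilon\le0$, $\Phi\le f$ on $\mathcal F$, and each $\Lambda(\varepsilon)$ is compact.*

(d₂) *If $\varepsilon_\nu\to0$, $x_\nu\in\Lambda(\varepsilon_\nu)$ and $x_\nu\to\hat x$, then $\hat x\in\mathcal F$ and $f(\hat x)\le\liminf\Phi(x_\nu;\varepsilon_\nu)$.*

(d₃) *There are a constant $C$ and a locally Lipschitz function $\omega(x,\varepsilon)\ge0$, with $\omega=0$ for $x\in\mathcal K$ and $\omega\le C/\sqrt\varepsilon$ for $x\in\Lambda(\varepsilon)$, such that for every $x\in U\setminus\mathcal K$ and every $\varepsilon$ some $d$ satisfies*

$$\|d\|\le\omega(x,\varepsilon),\qquad D\Phi(x,d;\varepsilon)<\frac{\partial\Phi}{\partial\varepsilon}(x;\varepsilon).$$

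*Then, for every $\varepsilon\in(0,\varepsilon_0)$:*

(a) *every critical point of $\Phi(\cdot;\varepsilon)$ in $U$ belongs to $\mathcal K$, and the sets of its global and local minimizers on $U$ are $\mathcal G$ and $\mathcal L$;*

(b) *for $t\le\tau$, the inclusion of $\mathcal F^t$ in $\{x\in U:\Phi(x;\varepsilon)<t\}$ is a homotopy equivalence.*

*Proof.* The vector $d$ in (d₃) is nonzero, so $\omega>0$ off the compact set $\mathcal K$. The inequalities $\|d\|<2\omega$ and $D\Phi<\partial\Phi/\partial\varepsilon$ persist near $(x,\varepsilon)$ and are convex in $d$. A partition of unity therefore gives a smooth field $X$ on $(U\setminus\mathcal K)\times(0,\varepsilon_0)$ that satisfies both. Setting $X=0$ for $x\in\mathcal K$ extends it continuously.

For $x\in\Lambda(\varepsilon)$, consider

$$\frac{dy}{ds}=-X(y,s),\qquad y(\varepsilon)=x,\qquad s\le\varepsilon.$$

On compact sets, $\|X\|$ is at most a constant times the distance to $\mathcal K$. By Gronwall's inequality, a solution can neither enter nor leave $\mathcal K$ at a positive value of $s$. Solutions are therefore unique. They consequently depend continuously on the initial data [12, Chap. V, Thm. 2.1]. Denote them by $y(s,x,\varepsilon)$.

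As $s$ decreases, $\Phi(y;s)$ changes at the rate $D\Phi(y,X;s)-\partial\Phi/\partial\varepsilon$. This rate is negative off $\mathcal K$ and zero on $\mathcal K$. Hence $y(s,x,\varepsilon)\in\Lambda(s)\subseteq\Lambda(\varepsilon)$, and the solution exists for all $s\in(0,\varepsilon]$.

Its speed is at most $2C/\sqrt s$. It therefore converges, uniformly in $(x,\varepsilon)$, as $s\to0$. The limit $R_\varepsilon(x)$ is continuous in $(x,\varepsilon)$. By (d₂),

$$R_\varepsilon(x)\in\mathcal F,\qquad \|R_\varepsilon(x)-x\|\le4C\sqrt\varepsilon,\qquad f(R_\varepsilon(x))\le\Phi(x;\varepsilon).\tag{1}$$

The last inequality is strict if $x\notin\mathcal K$, while $R_\varepsilon(x)=x$ if $x\in\mathcal K$.

We now prove (a). Critical points lie in $\mathcal K$ by (d₁) and (d₃). A local minimizer of $\Phi(\cdot;\varepsilon)$ is thus in $\mathcal K$, and it is a local solution because $\Phi\le f$ on $\mathcal F$.

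Conversely, let $\bar x\in\mathcal L$. If $\bar x\notin\mathcal K$, the feasible points $R_s(\bar x)$ tend to $\bar x$ as $s\to0$ and satisfy $f(R_s(\bar x))<f(\bar x)$, which is impossible. Hence $\bar x\in\mathcal K$. For $x$ near $\bar x$, we have $x\in\Lambda(\varepsilon)$, and $R_\varepsilon(x)$ is near $R_\varepsilon(\bar x)=\bar x$. So

$$\Phi(x;\varepsilon)\ge f(R_\varepsilon(x))\ge f(\bar x)=\Phi(\bar x;\varepsilon).$$

Thus the local minimizers form the set $\mathcal L$, on which $\Phi=f$. The global minimum of $\Phi$ is attained by (d₁), so the global minimizers form $\mathcal G$.

For (b), note that $R_\varepsilon$ maps $\{\Phi(\cdot;\varepsilon)<t\}$ into $\mathcal F^t$. The homotopy $s\mapsto y(s,x,\varepsilon)$, $0\le s\le\varepsilon$, stays in the former set, since

$$\Phi(y(s,x,\varepsilon);\varepsilon)\le\Phi(y(s,x,\varepsilon);s)\le\Phi(x;\varepsilon)\qquad(s>0).$$

For $x\in\mathcal F^t$, the homotopy $s\mapsto R_s(x)$, with $R_0(x):=x$, is continuous and stays in $\mathcal F^t$, by (1) and (d₁). Hence $R_\varepsilon$ is a homotopy inverse of the inclusion. □

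Unlike [5, Thm. 3], Theorem 1 makes no assumption on the structure of $\mathcal L$. The next result allows stationary points outside $U$.

**THEOREM 2.** *Let $\Phi(\cdot;\varepsilon)\in C^1(\Omega)$ have compact level sets. Suppose that the hypotheses of Theorem 1 hold on an open set $U\subseteq\Omega$ that contains $\{x\in\Omega:\Phi(x;\varepsilon)\le\tau\}$ for all $\varepsilon<\varepsilon_0$. If $\Phi(\cdot;\varepsilon)$ has $k+1$ concave directions at every stationary point outside $U$, for all $\varepsilon<\varepsilon_0$, then $\Phi$ is exact of order $k$ on $\Omega$.*

*Proof.* A point with a concave direction is not a local minimizer, so Theorem 1(a) gives strong exactness. Theorem 1(b) settles the levels $t\le\tau$.

Stationary points in $U$ have values at most $\tau_0:=\max_{\mathcal F}f$. For $t>\tau$, Lemma 1 therefore shows that $(\mathcal E^t(\varepsilon),\mathcal E^\tau(\varepsilon))$ is $k$-connected. Since $\mathcal F^t=\mathcal F^\tau$, the conclusion follows. □

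Our necessity results rest on the following linking argument.

**PROPOSITION 1.** *Let $Q$ be of class $C^2$ near $\hat x\in\mathcal E\setminus\mathcal F$, with $Q(\hat x)>0$, and let $\hat x$ be a nondegenerate stationary point of $Q$ of Morse index $j$. Suppose that $\varepsilon\Phi\to Q$ uniformly near $\hat x$ as $\varepsilon\to0$. Then $\Phi$ is not exact of order $j$. If $j=0$, it has an infeasible local minimizer for all small $\varepsilon$.*

*Proof.* Let $\ell:=Q(\hat x)$, and let $E^-$ and $E^+$ be the negative and positive eigenspaces of $\nabla^2Q(\hat x)$. For a small closed ball $\mathcal B$ centered at $\hat x$, put

$$\Delta:=\mathcal B\cap(\hat x+E^-),\qquad \Sigma:=\mathcal B\cap(\hat x+E^+).$$

Then $Q\le\ell$ on $\Delta$ and $Q\ge\ell$ on $\Sigma$. For some $\zeta\in(0,\ell/3)$, we also have $Q<\ell-3\zeta$ on the relative boundary $\partial\Delta$, and $Q>\ell+3\zeta$ on $\partial\Sigma$.

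Take $\varepsilon$ so small that $|\varepsilon\Phi-Q|<\zeta$ on $\mathcal B$ and $(\ell-2\zeta)/\varepsilon>\max_{\mathcal F}f$. If $j=0$, then $\Sigma=\mathcal B$, and $\Phi$ attains its minimum over $\mathcal B$ at an interior point.

In general, the sets $X:=\{\varepsilon\Phi<\ell+2\zeta\}$ and $Y:=\{\varepsilon\Phi<\ell-2\zeta\}$ satisfy

$$\Delta\subseteq X,\qquad\partial\Delta\subseteq Y,\qquad\Sigma\cap Y=\emptyset,\qquad\partial\Sigma\cap X=\emptyset.$$

Thus $\Sigma\cap X$ is closed in $X$ and lies in the interior $\mathring{\mathcal B}$. Inclusion and excision give homomorphisms

$$H_j(X,Y)\to H_j(X,X\setminus\Sigma)\cong H_j\big(X\cap\mathring{\mathcal B},(X\cap\mathring{\mathcal B})\setminus\Sigma\big)\to H_j\big(\mathbb R^n,\mathbb R^n\setminus(\hat x+E^+)\big)\cong\mathbb Z.$$

They send the class of $\Delta$ to a generator, so $H_j(X,Y)\ne0$.

Exactness of order $j$ would give $H_j(X,\mathcal F)=H_{j-1}(Y,\mathcal F)=0$. The exact sequence of the triple $(X,Y,\mathcal F)$ would then force $H_j(X,Y)=0$, a contradiction. □

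## 5. Nondifferentiable exact penalty functions

For $1\le q\le\infty$, the nondifferentiable barrier function of [5] is

$$Z_q(x;\varepsilon):=f(x)+\frac1\varepsilon P(x),\qquad P:=\Big\|\Big(\frac{g_1^+}{a_1},\dots,\frac{g_m^+}{a_m},\frac{h}{a_0}\Big)\Big\|_q,\qquad x\in\Omega.$$

Since $P$ is a convex function of a $C^1$ map, $Z_q$ has the regularity required in § 4. Put

$$\sigma:=\inf_{x\in\Omega\setminus\mathcal F}\ \max_{\|d\|\le1}\big(-DP(x,d)\big),\qquad L:=\max_{\mathcal D}\|\nabla f\|.$$

**PROPOSITION 2.** *If the EMFCQ holds on $\mathcal D$, then $\sigma>0$.*

*Proof.* Let $z$ be the vector given by the EMFCQ at $\hat x\in\mathcal D$. For $x$ near $\hat x$, project $z$ onto the kernel of $\partial h(x)/\partial x$. To a large fixed multiple of this projection, add the least norm solution of $(\partial h/\partial x)d=-h/\|h\|$, where the right-hand side is read as zero if $h=0$.

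Since $I_+(x)\subseteq I_+(\hat x)$, compactness yields a constant $C$ and, for every $x\in\mathcal D$, a vector $d$ with

$$\|d\|\le C,\qquad \nabla g_i(x)'d\le-1\quad(i\in I_+(x)),\qquad \frac{\partial h}{\partial x}d=-\frac h{\|h\|}.$$

Let $x\in\Omega\setminus\mathcal F$. Along $d$, the derivative of $g_i/a_i$ is at most $-1/\alpha_i$ for $i\in I_+(x)$. The derivative of $h/a_0$ is $-(a_0^{-1}+2\|h\|^2a_0^{-2})h/\|h\|$, and the factor in parentheses is at least $1/\alpha_0$.

Also $g_i^+/a_i\le P$ and $\|h/a_0\|\le\sqrt p\,P$. Hence each component $u$ of the vector defining $P$ satisfies

$$|u(x+\rho d)|\le\big(1-\kappa\rho/P(x)\big)|u(x)|+o(\rho)\qquad(\rho\downarrow0),$$

with $\kappa>0$ independent of $x$. Thus $DP(x,d)\le-\kappa$, and $\sigma\ge\kappa/C$. □

**THEOREM 3.** *If $\sigma>0$, then $Z_q$ is exact of every order on $\Omega$, and any $\varepsilon^*>0$ with $\varepsilon^*L<\sigma$ is a threshold. In particular, $Z_q$ is globally strongly exact whenever the EMFCQ holds on $\mathcal D$.*

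*Proof.* Choose $\varepsilon_0>\varepsilon^*$ with $\varepsilon_0L<\sigma$. We apply Theorem 1 with $U=\Omega$, $\mathcal K=\mathcal F$ and arbitrarily large $\tau$.

Conditions (d₁) and (d₂) hold because $f$ is bounded on $\Omega$ and $P\to\infty$ at its boundary. Put $\omega:=C_1P/\varepsilon$, where $C_1(\sigma-\varepsilon_0L)>1$. This function is bounded on the sets $\Lambda(\varepsilon)$, uniformly in $\varepsilon$. At an infeasible point, a steepest descent direction of $P$ of length $\omega$ gives

$$DZ_q\le\omega\Big(L-\frac\sigma\varepsilon\Big)<-\frac P{\varepsilon^2}=\frac{\partial Z_q}{\partial\varepsilon}.$$

This is (d₃). □

The statement about minimizers in Theorem 3 also follows from the error bound arguments of [3], [4]. The addition here concerns the level sets.

## 6. Continuously differentiable exact penalty functions

From now on, $f$, $g$ and $h$ are of class $C^2$, and the LICQ holds on $\mathcal F$. Given $\gamma\ne0$ and $\gamma_0\in\mathbb R$, put

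$$\Gamma:=\gamma^2\operatorname{diag}(g_1^2,\dots,g_m^2,0,\dots,0)+\gamma_0^2v^2I,\qquad N:=AA'+\Gamma.$$

The matrix $N(x)$ is nonsingular exactly when the LICQ holds at $x$ or $\gamma_0v(x)\ne0$. Where it is nonsingular, define

$$\eta=(\lambda,\mu):=-N^{-1}A\nabla f,\qquad r:=\nabla f+A'\eta.$$

Then $\eta$ is of class $C^1$ and $Ar=-\Gamma\eta$. For $\gamma_0=0$ this is the multiplier function of [5], [9]. The term in $\gamma_0$ is a regularization of the kind introduced in [15].

*Assumption* (H3). The matrix $N$ is nonsingular on $\mathcal D$.

For $\gamma_0=0$, this is hypothesis (i) of § 1. For $\gamma_0\neq0$, it holds automatically.

We use two choices of weights. The *barrier weights* are $b_i:=a_i$ for $i\le m$ and $b_{m+j}:=a_0$, with domain $\mathcal E=\Omega$. The *unit weights* are $b_i:=1$, with domain $\mathcal E=\mathbb R^n$. Put

$$e_i:=\max\{g_i,-\varepsilon b_i\lambda_i/2\}\quad(i\le m),\qquad e_{m+j}:=h_j,$$

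$$Z(x;\varepsilon):=f+\eta'e+\frac1\varepsilon\sum_i\frac{e_i^2}{b_i},\qquad Q(x):=\sum_i\frac{(c_i^+)^2}{b_i}.$$

For $\gamma_0=0$, the two choices give the functions called $Z$ and $W$ in [5]. We call $Q$ the *penalty term*. Note that $v\le\|e\|$.

For $i\le m$ we have

$$\lambda_ie_i+\frac{e_i^2}{\varepsilon b_i}=\frac{\big[(g_i+\varepsilon b_i\lambda_i/2)^+\big]^2-(\varepsilon b_i\lambda_i/2)^2}{\varepsilon b_i}.\tag{2}$$

Hence $Z$ is of class $C^1$ in $(x,\varepsilon)$, and differentiation gives

$$\nabla Z=r+\frac{\partial\eta}{\partial x}'e+\frac1\varepsilon A'\Theta e,\qquad \frac{\partial Z}{\partial\varepsilon}=-\frac1{\varepsilon^2}\sum_i\frac{e_i^2}{b_i}.\tag{3}$$

Here $\Theta=\operatorname{diag}(\theta_i)$. For unit weights $\theta_i=2$. For barrier weights, $\theta_i=(2+e_i/a_i)/a_i$ if $i\le m$, and $\theta_{m+j}=2\alpha_0/a_0^2$.

Part (b) of the next proposition is a uniform version of the identity [5, (24)].

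**PROPOSITION 3.** *For every sufficiently small $\delta>0$ there are positive $\varepsilon_0$, $\kappa$, $C$ such that, with $U:=\{v<\delta\}$ and $\varepsilon<\varepsilon_0$:*

(a) *$|Z-Q/\varepsilon|+\|\nabla Z-\nabla Q/\varepsilon\|\le C$ on $U$; for barrier weights under* (H3), *this holds on all of $\Omega$;*

(b) *$\varepsilon\|\nabla Z\|\ge\kappa\|e\|$ on $U$;*

(c) *the stationary points of $Z$ in $U$ form the set $\mathcal T$.*

*Proof.* Fix $\delta_1$ so that $\{v\le\delta_1\}$ is a compact subset of $\Omega$ on which $N$ is nonsingular. On the regions considered in (a), the quantities $f$, $A$, $r$, $\eta$, $\partial\eta/\partial x$, $b$ and $e$ are bounded, uniformly for $\varepsilon\le1$.

For $i\le m$, the numbers $e_i/b_i$ and $g_i^+/b_i$ either coincide or are both at most $\varepsilon|\lambda_i|/2$ in absolute value. Hence $\sum_i e_i^2/b_i=Q+O(\varepsilon^2)$. Moreover, $\theta_ie_i$ is a fixed polynomial in $e_i/b_i$, and the same polynomial in $g_i^+/b_i$ is the coefficient of $\nabla g_i$ in $\nabla Q$. The coefficients of the $\nabla h_j$ agree exactly. Thus $A'\Theta e=\nabla Q+O(\varepsilon)$, and (a) follows from (3).

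For (b), all constants are taken on $\{v\le\delta_1\}$. For small $\varepsilon$, the $b_i$ and $\theta_i$ lie between positive constants there. By (3),

$$\varepsilon A\nabla Z=AA'\Theta e-\varepsilon\Gamma\eta+O(\varepsilon\|e\|).$$

Let $\tilde\Gamma$ be diagonal, with entries $2\gamma^2g_i^2/(b_i\theta_i)$ for $i\le m$ and zero otherwise. If $e_i\ne g_i$, the $i$th entry of $\tilde\Gamma\Theta e$ equals $-\varepsilon\gamma^2g_i^2\lambda_i$. If $e_i=g_i$, then $|g_i|=O(\delta+\varepsilon)$ on $U$, and both numbers are $O((\delta+\varepsilon)\|e\|)$. Also $\varepsilon\gamma_0^2v^2\eta=O(\varepsilon\|e\|)$. Therefore

$$\varepsilon A\nabla Z=(AA'+\tilde\Gamma)\Theta e+O\big((\delta+\varepsilon)\|e\|\big).$$

The matrix $AA'+\tilde\Gamma$ dominates a fixed positive multiple of $N-\gamma_0^2v^2I$. It is thus uniformly positive definite for small $\delta$. Taking $\delta$ and $\varepsilon_0$ small proves (b).

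For (c), observe that $e=0$ is equivalent to

$$x\in\mathcal F,\qquad\lambda\ge0,\qquad\lambda_ig_i=0\quad(i\le m).\tag{4}$$

At a stationary point in $U$, part (b) gives $e=0$, and (3) then gives $r=0$. So the point is in $\mathcal T$.

Conversely, a Kuhn–Tucker multiplier $\bar\eta$ satisfies $\Gamma\bar\eta=0$ and $N\bar\eta=-A\nabla f$. Hence $\bar\eta=\eta$, so $r=0$, $e=0$ and $\nabla Z=0$. □

**PROPOSITION 4.** *For any $\tau>\max_{\mathcal F}f$ and sufficiently small $\varepsilon_0$, the function $Z$ satisfies the hypotheses of Theorem 1 on $U$.*

*Proof.* If $g_i\le0$, the definition of $e_i$ gives $\lambda_ie_i\le-2e_i^2/(\varepsilon b_i)$. Hence $Z\le f$ on $\mathcal F$, with equality exactly when $e=0$. By (4), this condition does not depend on $\varepsilon$, so it describes $\mathcal K$.

Since $f+\eta'e$ is bounded on $U$, we have $v\le\|e\|\le C\sqrt\varepsilon$ on $\Lambda(\varepsilon)$. This gives the compactness of $\Lambda(\varepsilon)$ for small $\varepsilon$, and (3) completes (d₁). Together with $Z\ge f+\eta'e$, the same bound gives (d₂).

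Put $\omega:=C_1\|e\|/\varepsilon$. This function is locally Lipschitz, vanishes on $\mathcal K$, and is $O(1/\sqrt\varepsilon)$ on $\Lambda(\varepsilon)$. For $x\notin\mathcal K$, take $d:=-\omega\nabla Z/\|\nabla Z\|$. Proposition 3(b) and (3) give

$$\nabla Z'd\le-C_1\kappa\frac{\|e\|^2}{\varepsilon^2}<\frac{\partial Z}{\partial\varepsilon}$$

when $C_1$ is large enough. This is (d₃). □

We now turn to the points outside $U$, using barrier weights. At an infeasible stationary point $x\in\Omega$ of $Q$, define

$$M(x):=\nabla^2\Big[\sum_{i\in I_+(x)}\frac{g_i^2}{a_i}+\frac{\|h\|^2}{a_0}\Big](x),$$

where the index set is held fixed in the differentiation. The *index* of $x$ is the number of negative eigenvalues of $M(x)$. Let $\iota$ be the least index of such a point, with $\iota:=\infty$ if there is none. The number $\iota$ does not depend on $f$.

**PROPOSITION 5.** *Let the data be of class $C^3$, let* (H3) *hold, and let $\hat x$ be an infeasible stationary point of $Q$ of index $j$. For all small $\varepsilon$, the function $Z(\cdot;\varepsilon)$ has $j$ concave directions at every point of a fixed neighborhood of $\hat x$.*

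*Proof.* The function $\eta$ now has a locally Lipschitz derivative. By (2),

$$\varepsilon Z=\sum_{i\le m}(w_i^+)^2+\frac{\|h\|^2}{a_0}+\varepsilon(f+\mu'h)-\frac{\varepsilon^2}4\sum_{i\le m}a_i\lambda_i^2,\qquad w_i:=\frac{g_i}{\sqrt{a_i}}+\frac\varepsilon2\sqrt{a_i}\,\lambda_i.$$

Restrict this function to a segment near $\hat x$ with unit direction $d$, and let dots denote derivatives along the segment. The first derivative is Lipschitz. The last two terms contribute $O(\varepsilon)$ to the second derivative.

If $g_i(\hat x)<0$, then $w_i^+=0$ for small $\varepsilon$. If $i\in I_+(\hat x)$, the second derivative of $(w_i^+)^2$ is, almost everywhere, at most $2w_i^+\ddot w_i+2\dot w_i^2$. As $(x,\varepsilon)\to(\hat x,0)$, this bound tends to $d'\nabla^2(g_i^2/a_i)(\hat x)d$, uniformly in $d$.

Thus the second derivative of $\varepsilon Z$ is almost everywhere at most $d'M(\hat x)d+o(1)$. It suffices to take $d$ in the negative eigenspace of $M(\hat x)$. □

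We can now state the main result.

**THEOREM 4.** *Let $Z$ have barrier weights, and let* (H1)–(H3) *hold.*

(a) *If $\iota=\infty$, then $Z$ is exact of every order on $\Omega$, and for small $\varepsilon$ its stationary points form the set $\mathcal T$. This applies in particular if the EMFCQ holds on $\mathcal D$.*

(b) *Let the data be of class $C^3$, and let $k\ge0$. Then $Z$ is stably exact of order $k$ if and only if $\iota>k$. It is stably globally strongly exact if and only if $\iota>0$.*

(c) *Let $m=0$, and let $h$ be of class $C^3$. Then $Z$ is globally strongly exact for every objective of class $C^3$ if and only if $\iota>0$.*

*Proof.* We have $Q\to\infty$ at the boundary of $\Omega$, and $v^2\le CQ$ on $\Omega$. By Proposition 3(a), the level sets of $Z$ are therefore compact, and $\{Z\le\tau\}\subset U$ for small $\varepsilon$.

Next, write

$$\nabla Q=-\sum_{i=0}^m u_i\nabla a_i,\qquad u_0:=\frac{\alpha_0}{a_0^2},\qquad u_i:=2\frac{g_i^+}{a_i}+\Big(\frac{g_i^+}{a_i}\Big)^2\quad(i\ge1).\tag{5}$$

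Along a sequence converging to a boundary point, $u_i\to\infty$ if $a_i\to0$, and the other $u_i$ remain bounded. By (H2), $\|\nabla Q\|\to\infty$. Thus $\{x\in\Omega\setminus U:\|\nabla Q\|\le1\}$ is compact. In particular, so is the set $\mathcal S$ of stationary points of $Q$ in $\Omega\setminus U$.

At a stationary point of $Z$ we have $\|\nabla Q\|\le C\varepsilon$. Hence, for small $\varepsilon$, all stationary points of $Z$ outside $U$ lie in any prescribed neighborhood of $\mathcal S$.

If $\iota=\infty$, then $\mathcal S$ is empty and there are no such points. Theorem 2 and Propositions 3 and 4 give (a). The EMFCQ implies $\iota=\infty$ by (5).

Now let the data be of class $C^3$, with $\iota>k$. Cover $\mathcal S$ by finitely many neighborhoods from Proposition 5. Theorem 2 shows that $Z$ is exact of order $k$. This also proves the sufficiency in (c).

To obtain stability, note that small perturbations as in Definition 3 preserve (H1)–(H3). We claim that they preserve $\iota>k$.

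Otherwise there are perturbations tending to zero in $C^2$, supported in a fixed compact $\mathcal C\subset\Omega\setminus\mathcal F$, whose penalty terms have infeasible stationary points $x_\nu$ of index at most $k$. These points must lie in $\mathcal C$. Along a subsequence, they converge to a stationary point $\hat x\in\mathcal C$ of $Q$, and the perturbed sets $I_+$ at $x_\nu$ equal a fixed set $I$. We have $I\subseteq I_+(\hat x)$ and $I_+(\hat x)\setminus I\subseteq I_0(\hat x)$. The corresponding matrices converge to

$$M(\hat x)-\sum_{i\in I_+(\hat x)\setminus I}\frac2{\alpha_i}\nabla g_i(\hat x)\nabla g_i(\hat x)'.$$

This matrix has at least $k+1$ negative eigenvalues, a contradiction.

For the necessity in (b), let $\hat x$ be an infeasible stationary point of index $j\le k$. Fix a smooth cutoff function that equals one near $\hat x$ and is supported in a small ball in $\Omega\setminus\mathcal F$. Add $\zeta$ times this function to each $g_i$ with $i\in I_0(\hat x)$, where $\zeta>0$ is small. The new penalty term is of class $C^2$ near $\hat x$. Its gradient at $\hat x$ is $O(\zeta)$, and its Hessian is $M(\hat x)+O(\zeta)$.

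Choose a constraint $c_l$ that was violated at $\hat x$. The derivative of the penalty term with respect to the value of $c_l$ is bounded away from zero as $\zeta\to0$. Add to $c_l$ the cutoff function times a quadratic polynomial vanishing at $\hat x$. By the chain rule, its linear coefficients can be chosen to make the gradient at $\hat x$ zero. Its quadratic coefficients can then be chosen to make the Hessian equal to $M(\hat x)+\zeta I$. All these coefficients are $O(\zeta)$.

For small $\zeta$, the point $\hat x$ is now nondegenerate of Morse index $j$. By Propositions 3(a) and 1, the perturbed function $Z$ is not exact of order $j$, and hence not of order $k$. If $j=0$, it is not strongly exact. This proves (b).

Finally, let $m=0$, and let $\hat x$ be an infeasible stationary point with $M:=M(\hat x)=\nabla^2Q(\hat x)$ positive semidefinite. By (5), $A'h=0$ at $\hat x$, so (H3) forces $\gamma_0\ne0$. Near $\hat x$,

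$$\mu'h=-\nabla f'(A'A+\gamma_0^2\|h\|^2I)^{-1}A'h=-\nabla f'S(x)\nabla Q$$

for a continuous matrix function $S$. Take $f(x):=\|x-\hat x\|^2/2$. Then

$$Z(\hat x+y;\varepsilon)-Z(\hat x;\varepsilon)=\tfrac12\|y\|^2-y'S(\hat x)My+\frac1{2\varepsilon}y'My+o(\|y\|^2).$$

Since $M$ is positive semidefinite, $|y'S(\hat x)My|\le\frac14\|y\|^2+Cy'My$. Hence $\hat x$ is a strict local minimizer of $Z$ for all small $\varepsilon$. This proves (c). □

Part (a), with $\gamma_0=0$, contains [5, Thm. 7(b)] and omits hypothesis (iii). When inequality constraints are present, the necessity in part (b) is asserted only for the stable property.

A stationary point of index zero need not be a local minimizer of $Q$. The proof of (c) shows that the objective can turn it into a minimizer of $Z$. This effect disappears if the objective is switched off away from $\mathcal F$.

Let $\chi:[0,\infty)\to[0,1]$ be of class $C^1$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For either choice of weights, define

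$$V(x;\varepsilon):=\frac{Q}{\varepsilon}+\chi\Big(\frac Q{\sqrt\varepsilon}\Big)\Big(Z-\frac Q\varepsilon\Big),\qquad x\in\mathcal E,$$

with $V:=Q/\varepsilon$ where $Q\ge2\sqrt\varepsilon$. For small $\varepsilon$, this uses $Z$ only on $U$. Neither (H2) nor (H3) is needed.

**THEOREM 5.** *Let the data be of class $C^2$, let* (H1) *hold, and let the LICQ hold on $\mathcal F$. For all small $\varepsilon$, the function $V(\cdot;\varepsilon)$ is continuously differentiable on $\mathcal E$, and:*

(a) *its global minimizers form the set $\mathcal G$;*

(b) *its stationary points are the points of $\mathcal T$ and the infeasible stationary points of $Q$;*

(c) *its local minimizers are the points of $\mathcal L$ and the infeasible local minimizers of $Q$.*

*Consequently, with unit weights, $V$ is strongly exact on $\mathbb R^n$ if and only if $\|g^+\|^2+\|h\|^2$ has no infeasible local minimizer. With barrier weights, $V$ is globally strongly exact on $\Omega$ if and only if $Q$ has no infeasible local minimizer in $\Omega$.*

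*Proof.* When $f=0$, we have $\eta=0$, $e=c^+$ and $Z=Q/\varepsilon$. Proposition 3(b), applied to this case with $\delta$ small enough, gives $\|\nabla Q\|\ge\kappa\sqrt Q$ on $U$ for some $\kappa>0$.

Outside $U$, the function $Q$ is bounded below by a positive constant. For small $\varepsilon$, therefore, $\{Q\le2\sqrt\varepsilon\}\subset U$. It follows that $V$ is of class $C^1$, and that every infeasible stationary point of $Q$ satisfies $Q>2\sqrt\varepsilon$.

On the open set $\{Q<\sqrt\varepsilon\}$, which contains $\mathcal F$, we have $V=Z$. By Propositions 3 and 4 and Theorem 1, the stationary points and local minimizers in this set form $\mathcal T$ and $\mathcal L$. On the open set $\{Q>2\sqrt\varepsilon\}$, we have $V=Q/\varepsilon$.

In the remaining region, put $u:=Z-Q/\varepsilon$. Both $u$ and $\nabla u$ are bounded by Proposition 3(a). With $\dot\chi$ denoting the derivative of $\chi$,

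$$\varepsilon\nabla V=(1+\sqrt\varepsilon\,\dot\chi\,u)\nabla Q+\varepsilon\chi\nabla u.$$

Since $\|\nabla Q\|\ge\kappa\varepsilon^{1/4}$ in this region, $\nabla V\neq0$ for small $\varepsilon$. This proves (b) and (c).

Where $Q\ge\sqrt\varepsilon$, we have $V\ge\varepsilon^{-1/2}-C>\max_{\mathcal F}f$ for small $\varepsilon$. So (a) follows from Theorem 1. With barrier weights, $V\to\infty$ at the boundary of $\Omega$. □

Three examples show that the gains are strict.

*Example* 1. Minimize $x_1x_2$ on $[0,1]\times[-1,1]$. Hypotheses (i) and (ii) hold, but $\mathcal L=(\{0\}\times(0,1])\cup\{(1,-1)\}$ is not closed, so (iii) fails. Theorem 4(a) applies.

*Example* 2. Let $g_1=\|x\|^2-4$, $g_2=1-\|x\|^2$ and $\alpha_2>1$. The EMFCQ fails at the origin. This is the only infeasible stationary point of $Q$, and it has index $n$. By Theorem 4(b), the original function $Z$ of [5] is globally strongly exact, and exact of order $n-1$, for every objective of class $C^3$.

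*Example* 3. Let $n=1$, $h(x)=x^3-1$, $\alpha_0>1$ and $\gamma_0\ne0$. The origin has index zero but is not a local minimizer of $Q$. For $f(x)=x^2/2$, it is an infeasible local minimizer of $Z$ for all small $\varepsilon$. With unit weights, $V$ is strongly exact on $\mathbb R$ for every objective of class $C^2$.
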